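# Lower bounds for local wavelet thresholding with locally stationary errors

Claude

*Autonomous unpublished manuscript*

## Abstract

When the noise in a regression model changes over time, it is natural to let wavelet thresholds vary with location and to estimate them from neighbouring coefficients. We determine what these two steps gain and lose, for Gaussian errors and the maximal $\ell_2$–risk over Besov bodies $b^m_{p,q}$ with $m,p,q\ge1$ and $p<\infty$.

For $p\le\min(q,2)$, one soft threshold per level comes within a factor 31 of the best location dependent thresholds, whatever the variances and the sample size. The factor is also bounded for $p=2$, and in no other case. For $q=p\neq2$, thresholds proportional to the local standard deviation lose in the worst case a factor of exact order $(\log\kappa)^{2m/(2m+1)}$ under local stationarity, where $\kappa$ bounds the condition number of the noise.

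For noise with eigenvalues bounded away from $0$ and $\infty$, we then consider all rules which take their scale from a window of coefficients on the same level. No such rule is rate optimal for two values of $m$. If $p<2$ and the number of windows per level tends to infinity, none is rate optimal even for one. With $2^{dj}$ windows on level $j$, where $0\le d<1$ and $p<2$, their best rate is exactly the one belonging to smoothness $m-d(1/p-1/2)$. This disproves a conjecture of von Sachs and MacGibbon on SURE thresholds with local MAD estimates.

KEYWORDS: local stationarity, heteroskedasticity, wavelet thresholding, median absolute deviation, scale equivariance, minimax lower bounds.

## 1 Introduction

The theory of wavelet shrinkage of Donoho and Johnstone (1995, 1998) starts from observations

$$X_{t,T}=\mu(t/T)+\varepsilon_{t,T},\qquad t=1,\dots,T, \tag{1}$$

with independent normal errors of equal variance. For stationary correlated errors the variance of the empirical wavelet coefficients changes from level to level, and Johnstone and Silverman (1997) and Johnstone (1999) use one threshold per level. If the errors are only locally stationary in the sense of Dahlhaus (1997), the variance also changes within a level.

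Von Sachs and MacGibbon (1997), henceforth [SM], therefore cut each level into a growing number of segments. They estimate the noise level in each segment by the median absolute deviation (MAD) of its coefficients, and threshold in proportion to it. In their Section 4.2 the factor of proportionality is chosen by Stein's unbiased risk estimate (SURE). They conjecture that this estimator asymptotically attains the minimax threshold risk over every Besov body, without knowledge of its parameters.

Two questions arise. How much can location dependent thresholds gain over levelwise ones? And how much is lost by estimating the noise level from the very coefficients that are to be thresholded? We find that on the spatially inhomogeneous classes, with $p<2$ and $q\ge p$, the gain is bounded by an absolute constant, whereas the loss is unbounded. The loss is not a defect of SURE or of the MAD. It is shared by every rule calibrated in this way.

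Heteroskedastic regression has been studied by Efromovich and Pinsker (1996) for Sobolev classes, and with wavelets by Kovac and Silverman (2000) and Kulik and Raimondo (2009). Averkamp and Houdré (2005) obtain the Gaussian rate by soft thresholding under moment conditions on the noise. This is close in spirit to our first question, since a levelwise rule sees heteroskedastic noise as a scale mixture. We know of no earlier comparison that is uniform in the variances.

It is well known, and noted in [SM], that a signal which is not sparse inflates the MAD. Our lower bound quantifies this for all rules at once, using a signal that has the distribution of the noise. Gaussian priors of this kind go back to Pinsker (1980), and the confounding of signal with an unknown variance appears in Verzelen (2012) and Comminges et al. (2021). The closest result for a restricted class of wavelet rules is that of Cai (2008), who shows that coordinatewise rules cannot be exactly rate adaptive. Here the rules may pool a whole level, and the loss is a power of $T$.

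Section 2 compares three families of thresholds when the variances are known, and Section 3 gives the extremal example. Section 4 treats estimated thresholds and the conjecture. Section 5 adds a bound for arbitrary estimators and some comments. Proofs are in the Appendix.

## 2 Level dependent and location dependent thresholds

### 2.1 The model in the wavelet domain

Let $T=2^J$ and let the errors in (1) be Gaussian. As in Section 4 of [SM] we work with an orthonormal discrete wavelet transform of the data,

$$y_{jk}=\beta_{jk}+T^{-1/2}z_{jk},\qquad 0\le j<J,\quad 0\le k<2^j. \tag{2}$$

Here $z\sim N(0,V_T)$ and $v_{jk}^2=\operatorname{var}(z_{jk})>0$. The single scaling coefficient is ignored. The parameter set is the Besov body

$$\Theta=\Big\{\beta:\ \sum_j\big(\|\beta_j\|_p/a_j\big)^q\le1\Big\},\qquad a_j=C2^{-js},\qquad s=m+\tfrac12-\tfrac1p ,$$

with $m\ge1$, $1\le p<\infty$ and $1\le q\le\infty$. We write $R(\hat\beta,\beta)=E\|\hat\beta-\beta\|_2^2$, and $R(\hat\beta,\Theta)$ for its supremum over $\Theta$. Further,

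$$\alpha=\frac{2m}{2m+1},\qquad \Psi_T(x)=C^{2(1-\alpha)}(x^2/T)^{\alpha}.$$

Some of the results need the following assumptions.

**(B1)** For all $T$, the eigenvalues of $V_T$ lie in $[C_0,C_1]\subset(0,\infty)$. We put $\kappa=C_1/C_0$.

**(B2)** There is a function $\sigma$ on $[0,1]$ such that $\int_0^1|v_{j,\lfloor2^ju\rfloor}-\sigma(u)|\,du\to0$ as $T\to\infty$, along every sequence of levels with $2^j\asymp T^{1/(2m+1)}$.

Assumption (B1) is condition (33) of [SM]. Assumption (B2) is the form in which local stationarity enters. It corresponds to their Lemma 2.2(ii), with $\sigma^2(u)$ the evolutionary spectrum at frequency zero.

### 2.2 Three families of thresholds

Let $\delta(y,\lambda)=\operatorname{sgn}(y)(|y|-\lambda)_+$, and consider the estimators $\hat\beta_{jk}=\delta(y_{jk},\lambda_{jk})$. The thresholds $\lambda_{jk}\in[0,\infty]$ are non–random and may depend on $\Theta$ and $V_T$. We denote the infimum of $R(\hat\beta,\Theta)$ by

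- $R_{\rm loc}$, if the $\lambda_{jk}$ are unrestricted;
- $R_{\rm lev}$, if $\lambda_{jk}=\lambda_j$;
- $R_{\rm pro}$, if $\lambda_{jk}=t_jv_{jk}T^{-1/2}$.

The first is the benchmark (43) of [SM], for soft thresholding. The last family contains the thresholds of their Theorem 4.1.

For $y\sim N(\theta,v^2)$ let $e(\lambda,\theta)=E(\delta(y,\lambda)-\theta)^2$, and let $\rho(t)=E(|Z|-t)_+^2$ with $Z$ standard normal. Then $e(\lambda,0)=v^2\rho(\lambda/v)$. The function $\rho$ decreases, and $ce^{-2t^2/3}\le\rho(t)\le e^{-t^2/2}$ for an absolute $c>0$. By Lemma 8.3 of Johnstone (2019),

$$\tfrac12\,\bar e\le e(\lambda,\theta)\le\bar e,\qquad \bar e=\min\{v^2\rho(\lambda/v)+\theta^2,\ v^2+\lambda^2\}. \tag{3}$$

Under (B1) we have, for large $T$, the standard bound

$$R_{\rm loc}\le K(m,p)\,\Psi_T(\sqrt{C_1}). \tag{4}$$

It follows from (3) with the thresholds of Delyon and Juditsky (1996), namely $\lambda_j^2=4C_1T^{-1}\log_+(2^j/D')$ with $D'=(C^2T/C_1)^{1/(2m+1)}$. One uses $\sum_k\min(\beta_{jk}^2,\lambda^2)\le a_j^p\lambda^{2-p}$ if $p\le2$, and $\|\beta_j\|_2^2\le C^22^{-2jm}$ if $p>2$.

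### 2.3 Comparison for arbitrary variances

Our first result needs neither (B1) nor (B2).

**Theorem 2.1** *In model (2), with any covariance matrix $V_T$ and any $T$:*

*(i) If $p\le\min(q,2)$, then $R_{\rm lev}\le31\,R_{\rm loc}$.*

*(ii) If $p=2$, then $R_{\rm lev}\le K(m)\,R_{\rm loc}$ for every $q$.*

*(iii) In all other cases, that is, if $p>2$ or $q<p<2$, the supremum of $R_{\rm lev}/R_{\rm loc}$ over $T$ and $V_T$ is infinite.*

Part (i) covers $p=1$ with every $q$. The reason behind it is that for $p\le2$ the least favourable signal moves to where the thresholds are highest, so that little is saved by lowering them elsewhere.

### 2.4 Comparison under local stationarity

For $q=p$ the comparison can be made explicit. Put $r=2m/s$, so that $r\ge2$ if and only if $p\le2$. Norms of $\sigma$ are those of $L_r[0,1]$.

**Theorem 2.2** *Let $q=p$ and assume (B1) and (B2). For all sufficiently large $T$, with constants depending only on $m$ and $p$:*

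*(i) $R_{\rm loc}\asymp\Psi_T(\|\sigma\|_r)$ and $R_{\rm lev}\asymp\Psi_T(\|\sigma\|_{\max(r,2)})$. In particular,*

$$R_{\rm lev}\le K\kappa^{\alpha(1-r/2)_+}R_{\rm loc}.$$

*(ii) $R_{\rm pro}\le K(\log e\kappa)^{\alpha}R_{\rm loc}$. For $p=2$ the logarithmic factor can be omitted.*

The formula for $R_{\rm loc}$ serves only as a yardstick. Its lower bound comes from a hyperrectangle inside $\Theta$. For independent coefficients it therefore holds for all estimators (Donoho, Liu and MacGibbon (1990)). In that case, for $q=p\le2$, levelwise thresholds are asymptotically minimax up to a factor which does not depend on $\sigma$.

## 3 An example: a single burst of noise

Let $\varepsilon_{t,T}=\sigma(t/T)\xi_t$ with independent standard normal $\xi_t$, where

$$\sigma^2(u)=\kappa\quad\text{for }u\le\kappa^{-r/2},\qquad\sigma^2(u)=1\quad\text{otherwise}. \tag{5}$$

These errors are locally stationary and satisfy (A2)–(A4) of [SM]. We use compactly supported wavelets. On each level all but a bounded number of them avoid the jumps of $\sigma$, and for these $v_{jk}$ equals the local value of $\sigma$. Hence (B1) holds with $C_0=1$ and $C_1=\kappa$, and so does (B2).

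**Proposition 3.1** *Let $q=p$ and let the errors be given by (5). For all sufficiently large $T$, with $c=c(m,p)>0$,*

$$R_{\rm lev}\ge c\,\kappa^{\alpha(1-r/2)_+}R_{\rm loc},\qquad\text{and, if }p\ne2,\qquad R_{\rm pro}\ge c\,(\log e\kappa)^\alpha R_{\rm loc}.$$

Thus the worst ratios to $R_{\rm loc}$ in Theorem 2.2 have the following exact orders.

| | $p<2$ | $p=2$ | $p>2$ |
|---|---|---|---|
| levelwise | $1$ | $1$ | $\kappa^{\alpha(1-r/2)}$ |
| proportional | $(\log e\kappa)^\alpha$ | $1$ | $(\log e\kappa)^\alpha$ |

For $p<2$, following the local standard deviation can be arbitrarily worse than using one threshold for the whole level.

## 4 Lower bounds for thresholds estimated on the same level

### 4.1 Self–calibrating estimators

Let $N_j\le2^j$ be powers of two, possibly depending on $T$, and put $M_j=2^j/N_j$.

**Definition 4.1** *An estimator is self–calibrating, with windows $N_j$, if each $\hat\beta_{jk}$ is a measurable function of $(y_{jl}:|l-k|<N_j)$ which is positively homogeneous of degree one.*

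The functions may depend on $j$, $k$, $T$, $V_T$ and $\Theta$. The class contains hard or soft thresholding at any multiple of a local MAD or standard deviation, computed on segments or on moving windows. The multiple may be chosen from the standardized coefficients of the window by SURE, a pretest or any other device. Any set of levels may be left untouched or deleted.

In particular, the class contains the estimators of Section 3 and of equation (42) of [SM], with $M_j$ segments on level $j$. For $M_j=1$ it contains the levelwise MAD rules. It does not contain rules which take their scale from another level.

Put

$$\Delta_j=C^22^{-2jm}M_j^{(2/p-1)_+}.$$

**Theorem 4.2** *Assume (B1). There is a constant $c=c(p,C_0,C_1)>0$ such that, for every self–calibrating estimator, every $T$ and every level $j$, at least one of the following holds:*

$$R(\hat\beta,0)\ge c\min(2^j/T,\ \Delta_j),\qquad\qquad R(\hat\beta,\Theta)\ge c\,\Delta_j. \tag{6}$$

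One might read (41) of [SM] as pooling the standardized coefficients of several segments. The resulting estimator is equivariant under separate rescalings of the segments. For independent coefficients, Theorem 4.2 and the corollary below hold for such estimators too; see the end of the proof.

### 4.2 The conjecture on SURE with local MAD

**Corollary 4.3** *Assume (B1), and consider any sequence of self–calibrating estimators.*

*(i) Let $p<2$, and let $M_j\to\infty$ along all sequences of levels with $2^j\asymp T^{1/(2m+1)}$. Then $R(\hat\beta,\Theta)/R_{\rm loc}\to\infty$.*

*(ii) For any $p<\infty$ and any windows, suppose that $R(\hat\beta,0)=O(T^{-2m'/(2m'+1)})$ for some $m'>m$. Then*

$$\liminf_{T\to\infty}\ T^{2m/(2m'+1)}R(\hat\beta,\Theta)>0 .$$

The conjecture of [SM] asserts that $\limsup R(\hat\beta,\Theta)/R_{\rm loc}\le1$ for their estimator (42), and their Section 2.5 requires $M_j\to\infty$. By (i) it fails for every $p<2$. No choice of pretest or of primary resolution level can save it, even with knowledge of $\Theta$.

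By (ii) and (4), an estimator which is rate optimal for smoothness $m'$ misses the optimal rate by a power of $T$ for every $m<m'$. This holds also for $p=2$ and for $M_j=1$. Both failures occur for all noise satisfying (B1), including white noise.

### 4.3 The exact rate

For $p<2$ the bound is attained, and by a local MAD rule. Divide level $j$ into $M_j$ segments $S$ of length $N_j$, and let $\hat m_S=\operatorname{median}\{|y_{jk}|:k\in S\}/.6745$.

**Theorem 4.4** *Let $p<2$ and assume (B1). Let $N_j$ be non–decreasing in $j$, with $N_j\ge j$ for all $j$ beyond a fixed level. Let $j^*$ be the first level with $\Delta_j\le2^j/T$. Then*

$$\inf_{\hat\beta\ \text{self–calibrating}}R(\hat\beta,\Theta)\asymp2^{j^*}/T .$$

*This order is attained by keeping the levels $j<j^*$ and soft thresholding each segment of a level $j\ge j^*$ at $A\sqrt{j-j^*+1}\;\hat m_S$, where $A=A(C_0,C_1)$ is large enough.*

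*In particular, if $M_j\asymp2^{dj}$ with $0\le d<1$, the rate is*

$$T^{-2m_d/(2m_d+1)},\qquad m_d=m-d\,(1/p-1/2).$$

As $d$ runs from $0$ to $1$, the exponent moves from the nonlinear minimax exponent to the linear one of Donoho and Johnstone (1998). The bandwidth suggested in Section 2.5 of [SM] for a spectrum of regularity one corresponds to $d=1/3$. For $m=p=1$ the best possible rate is then $T^{-5/8}$ instead of $T^{-2/3}$.

## 5 Some further comments

### 5.1 Estimators which are not self–calibrating

If the noise levels of different scales are unrelated, the conjectured bound is out of reach for every estimator. For $\kappa\ge2$, let $\mathcal V_\kappa$ be the set of diagonal matrices $V_T$ whose diagonal entries lie in $[1,\kappa]$ and are constant within each level.

**Proposition 5.1** *Let $\hat\beta$ be any sequence of estimators, not depending on $V_T$, with $\sup_{V_T\in\mathcal V_\kappa}R(\hat\beta,0)=o(T^{-\alpha})$. Then under white noise, $V_T=I$,*

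$$\liminf_{T\to\infty}R(\hat\beta,\Theta)/R_{\rm loc}\ge c(m,p)\,\kappa^{\alpha}.$$

By (4), the hypothesis is met by any estimator which satisfies the conjectured bound on one smoother body, uniformly over $\mathcal V_\kappa$. So for large $\kappa$ no estimator satisfies that bound, uniformly over $\mathcal V_\kappa$, on both bodies.

The class $\mathcal V_\kappa$ fulfils (B1), but it imposes no regularity in frequency such as (A4) of [SM]. A repair of the conjecture must use such regularity to borrow the noise level from other scales. Our bounds do not exclude this.

### 5.2 Conclusion

For $p<2$ and $q\ge p$, location dependent thresholds improve the maximal risk by at most a constant. Calibrating them on a growing number of windows of their own level costs an unbounded factor, and a power of $T$ for the usual window lengths.

These are statements about maximal risk with Gaussian errors. They do not conflict with the good performance of the local MAD on the Doppler signal in [SM]. Also, the levelwise thresholds of Theorem 2.1 depend on $\Theta$ and on the variances, and are not those of a levelwise MAD. We have not tried to optimize the constant 31.

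## 6 Appendix

Throughout, $K$ and $c$ denote positive constants which may change from line to line.

**Proof of Theorem 2.1**

We absorb the factor $T^{-1/2}$ into $v_{jk}$.

(i) Fix thresholds $\lambda_{jk}$ with maximal risk $R$, and put $u_{jk}^2=v_{jk}^2+\lambda_{jk}^2$ and $H=2R$. The risk at zero and (3) give

$$\sum_{jk}v_{jk}^2\rho(\lambda_{jk}/v_{jk})\le R,\qquad\sum_{jk}\min(\beta_{jk}^2,u_{jk}^2)\le H\quad(\beta\in\Theta).$$

Now use a level threshold $\lambda_j$ instead. By (3), the risk of a coefficient with $u_{jk}\le\lambda_j$ is at most

$$v_{jk}^2\rho(\lambda_{jk}/v_{jk})+\min(\beta_{jk}^2,v_{jk}^2)+\min(\beta_{jk}^2,\lambda_j^2).$$

The risk of any other coefficient is at most $u_{jk}^2+\min(\beta_{jk}^2,\lambda_j^2)$. Put

$$U_j=\sum_{k:\,u_{jk}>\lambda_j}u_{jk}^2,\qquad L_j(\theta)=\sum_k\min(\theta_k^2,\lambda_j^2).$$

The total risk is then at most $R+H+\sum_j\{U_j+L_j(\beta_j)\}$. It suffices to choose the $\lambda_j$ so that the last sum is at most $14H$ on $\Theta$.

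*One level.* Let

$$B_j(a)=\max_{\|\theta\|_p\le a}\sum_k\min(\theta_k^2,u_{jk}^2),\qquad u_j^*=\max_ku_{jk}.$$

Since $p\le2$, we have $B_j(a)=a^2$ for $a\le u_j^*$. For $a>u_j^*$ we claim that there is a $\lambda_j$ with

$$U_j\le B_j(a),\qquad L_j(\theta)\le2B_j(a)\,(\|\theta\|_p/a)^p\quad\text{for all }\theta. \tag{7}$$

Order the $u_{jk}$ as $u_1\ge u_2\ge\dots$, and let $i\ge1$ be the largest index with $\sum_{k\le i}u_k^p\le a^p$. Then $\sum_{k\le i}u_k^2\le B_j(a)$. If $i=2^j$, take $\lambda_j=0$. Otherwise take $\lambda_j=u_{i+1}$. Then

$$a^p\lambda_j^{2-p}\le\sum_{k\le i+1}u_k^2\le2B_j(a),$$

and $L_j(\theta)\le\|\theta\|_p^p\lambda_j^{2-p}$. This proves (7).

*The case $q=\infty$.* Here $\sum_jB_j(a_j)\le H$. Use (7) with $a=a_j$ if $a_j>u_j^*$, and take $\lambda_j=\infty$ otherwise. The sum in question is then at most $3H$.

*The case $p\le q<\infty$.* Let $F_j(x)=B_j(a_jx^{1/q})$ for $0\le x\le1$. Then $\sum_jF_j(x_j)\le H$ whenever $\sum_jx_j\le1$. Define

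$$h_j=\max_{0\le x\le1}\{F_j(x)-2Hx\}\ge0,$$

and let $x_j'$ be a maximizer, with $x_j'=0$ if $h_j=0$.

If $\sum_jx_j'>1$, some subfamily of the non–zero $x_j'$ has its sum in $[1/2,1]$. Over this subfamily $\sum F_j(x_j')>2H\cdot\frac12=H$, which is impossible. Hence $\sum_jx_j'\le1$, and therefore $\sum_jh_j\le H$.

Put $\xi_j=h_j/(2H)\le 1/2$, and let $\|\theta\|_p=a_jx^{1/q}$ with $x\le1$. There are two cases.

If $a_j\xi_j^{1/q}>u_j^*$, apply (7) with this radius. As $F_j(\xi_j)\le2h_j$ and $p\le q$, we obtain $U_j\le2h_j$ and

$$L_j(\theta)\le4h_j(x/\xi_j)^{p/q}\le4(h_j+2Hx).$$

Otherwise take $\lambda_j=u_j^*$, so that $U_j=0$. If $\|\theta\|_p\le u_j^*$, then $L_j(\theta)\le\|\theta\|_p^2=F_j(x)\le h_j+2Hx$. If not, write $u_j^*=a_jx_*^{1/q}$, where $\xi_j\le x_*<x$. Then $(u_j^*)^2=F_j(x_*)\le4Hx_*$, and

$$L_j(\theta)\le(u_j^*)^2(x/x_*)^{p/q}\le4Hx .$$

Summing over $j$ gives at most $2H+4(H+2H)=14H$, as required.

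(ii) Let $W_j=\sum_kv_{jk}^2$. Let $i$ be the first level with $W_0+\dots+W_i\ge a_i^2$, or $i=J-1$ if there is none. Put $L=\min(a_i^2,\,W_0+\dots+W_i)$.

For $j\le i$ take $\beta_j$ proportional to $(v_{jk})_k$, with norm $(1-2^{-s})a_i$, and set the other levels to zero. This $\beta$ lies in $\Theta$ for every $q\ge1$, and (3) gives $R_{\rm loc}\ge\frac12(1-2^{-s})^2L$.

If there is no such level, keeping all coefficients has risk $L$. Otherwise, keeping the levels $j<i$ and deleting the rest has risk at most $a_{i-1}^2+\sum_{j\ge i}a_j^2\le KL$.

(iii) Multiplying $C$ and all the $v_{jk}$ by a common factor does not change the ratio, so we may choose $C$ freely. In both examples, the variances not mentioned have sum at most 1.

Let $p>2$. On a level with $n=2^j$ and $a_j=1$, give one coefficient the variance $w=n^{1-2/p}$. Deleting it and keeping all others shows that $R_{\rm loc}\le2$. If $\lambda_j^2\le w$, the risk at zero is at least $\rho(1)w$. Otherwise the signal $\beta_{jk}=n^{-1/p}$, $0\le k<n$, has risk at least $w/2$. Now let $n\to\infty$.

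Let $q<p<2$ and let $I\ge2$ be an integer. Choose $C$ and $I$ consecutive levels on which $\nu_j=(a_j^p/I)^{2/(2-p)}$ satisfies $1\le\nu_j\le2^j/I$. This is possible by taking $\nu_j=1$ on the finest of them and moving the levels far enough out. On each of these levels give $\lceil\nu_j\rceil$ coefficients the variance $v_j^2=1/\nu_j$. Note that $a_j^pv_j^{2-p}=I$.

If $\lambda_j\le v_j$ on all $I$ levels, the risk at zero is at least $\rho(1)I$. Otherwise, on a level with $\lambda_j>v_j$, set $\lfloor I\nu_j\rfloor$ coefficients equal to $v_j$. This signal lies in $\Theta$ and has risk at least $I/4$. So $R_{\rm lev}\ge cI$.

On the other hand, threshold the noisy coefficients at $v_j\sqrt{2\log I}$ and keep the others. If $\|\beta_j\|_p=c_ja_j$ with $\sum_jc_j^q\le1$, then by (3) the risk is at most

$$3+(1+2\log I)\sum_j\min(2,Ic_j^p)\le3+2(1+2\log I)\,I^{q/p}=o(I).\qquad\square$$

**Proof of Theorem 2.2**

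Put $D=(C^2T)^{1/(2m+1)}$, $x_j=2^j/D$ and $\theta=\sqrt T\beta$, and measure thresholds and risks on the scale of $\theta$. Then $\Psi_T(x)$ becomes $Dx^{2\alpha}$. Since $sp+1=p(m+1/2)$, the constraint becomes

$$\sum_{jk}x_j^{sp}|\theta_{jk}|^p\le D. \tag{8}$$

Let $\gamma=\|\sigma\|_r^{2\alpha}$, and define $w_{jk}$ by $\gamma x_j^{sp}=w_{jk}^{sp}v_{jk}^{2-p}$.

*A summation formula.* Let $G$ be positive and continuous, with $G(w)\le K\min(1,w^{-1-\eta})$ for some $\eta>0$. We claim that for large $T$, with constants depending only on $G$,

$$\sum_{jk}v_{jk}^2\,G(w_{jk})\asymp\gamma D. \tag{9}$$

Since $r=2+(2-p)/(sp)$, the left side equals

$$D\gamma^{-1/(sp)}\sum_j2^{-j}\sum_kv_{jk}^r\,w_{jk}G(w_{jk}).$$

By (B1), the contribution to the sum over $j$ of the levels with $x_j\notin[1/L,L]$ tends to zero as $L\to\infty$, uniformly in $T$. On the remaining levels, (B2) allows us to replace the average over $k$ by an integral, with $\sigma(u)$ in place of $v_{jk}$. The series $\sum_{i\in\mathbb Z}2^iwG(2^iw)$ lies between two positive constants for all $w>0$. Finally, $\|\sigma\|_r^r=\gamma^{1+1/(sp)}$. This proves (9).

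*Lower bound for $R_{\rm loc}$.* Take $\theta_{jk}=c\,v_{jk}\min(1,w_{jk}^{-s-2})$ with $c\le 1$. The left side of (8) is

$$c^p\gamma^{-1}\sum_{jk}v_{jk}^2\min(w_{jk}^{sp},w_{jk}^{-2p}),$$

which by (9) is at most $D$ for small $c$. By (3) and (9), any thresholds have risk at least $\frac12\sum\theta_{jk}^2\asymp\gamma D$.

*Upper bounds for $R_{\rm loc}$ and $R_{\rm pro}$.* Let $\ell\ge1$ and $\tilde v=\sqrt\ell\,v$. Let $\tilde\gamma=\ell^\alpha\gamma$ and $\tilde w$ be the quantities defined above, formed from $\tilde v$. Omitting the indices, suppose that the thresholds satisfy

$$\rho(\lambda/v)\le\min(1,\tilde w^{-2}),\qquad v^2+\lambda^2\le A\tilde v^2(1+\log_+\tilde w), \tag{10}$$

with $A=A(m,p)$. We use the inequality

$$\min\{u^2,A(1+\log_+w)\}\le Kw^{sp}u^p+K\min(1,w^{-1-\eta}),\qquad u\ge0,\ w>0.$$

It is clear for $w\le1$. For $w>1$ and $p\le2$, bound the minimum by $u^p\{A(1+\log w)\}^{1-p/2}$. For $w>1$ and $p>2$, use $u^2\le w^{sp}u^p+w^{-2sp/(p-2)}$ and $2sp>p-2$.

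With $u=|\theta|/\tilde v$ and $\eta\le1$, (3) and (10) now give

$$e(\lambda,\theta)\le K\tilde\gamma\,x_j^{sp}|\theta|^p+K\tilde v^2\min(1,\tilde w^{-1-\eta}).$$

By (8), and by (9) applied to $\tilde v$, the total risk is at most $K\ell^\alpha\gamma D$.

The choice $\ell=1$, $\lambda^2=4v^2\log_+w$ satisfies (10), so $R_{\rm loc}\le K\gamma D$. For $p=2$, $w_{jk}$ does not depend on $k$, and these thresholds are proportional.

For general $p$ take $\ell=\log e\kappa$ and $t_j^2=4\log_+\max_k\tilde w_{jk}$. Within a level, the $\tilde w_{jk}$ differ by a factor of at most $\kappa^{b}$, where $b=|r-2|/2$. Hence (10) holds again, which proves (ii).

*Levelwise thresholds.* For $p\le2$ use Theorem 2.1(i). Let $p>2$, and put $\bar\sigma=\|\sigma\|_2$ and $x_*=\bar\sigma^{-2/(2m+1)}$.

Keep the levels with $x_j\le x_*$ and delete the others. By (B1) and (B2) the variance is at most $KDx_*\bar\sigma^2$ for large $T$. Hölder's inequality gives $\|\theta_j\|_2^2\le Dx_j^{-2m}$, so the squared bias is at most $KDx_*^{-2m}$. Both terms are of order $D\bar\sigma^{2\alpha}$.

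Conversely, consider the level with $x_*/2<x_j\le x_*$. The signal with $\theta_{jk}=\bar\sigma/2$ throughout this level satisfies (8). If $\lambda_j\ge\bar\sigma/2$, its risk is at least $2^j\bar\sigma^2/8$. Otherwise the risk at zero is at least

$$\rho(1)\sum_{k:\,v_{jk}>\bar\sigma/2}v_{jk}^2\ge\rho(1)\,2^j\bar\sigma^2\big(\tfrac34-o(1)\big).$$

Thus $R_{\rm lev}\asymp D\bar\sigma^{2\alpha}$. Finally, since $r<2$,

$$\|\sigma\|_2^2\le C_1^{1-r/2}\|\sigma\|_r^r\le\kappa^{1-r/2}\|\sigma\|_r^2.\qquad\square$$

**Proof of Proposition 3.1**

We keep the scaling of the last proof. For (5) we have $1\le\|\sigma\|_r^r\le2$ and $\|\sigma\|_2^2\ge\kappa^{1-r/2}$. So $R_{\rm loc}\asymp D$, and the first claim follows from Theorem 2.2(i).

For the second claim we may assume that $\kappa$ is large, since $R_{\rm pro}\ge R_{\rm loc}$. Each of the two values $\sigma_i$ of $\sigma$ is then taken on an interval of length $\asymp\sigma_i^{-r}$. Put $\bar x_i=\sigma_i^{r-2}$, and number the intervals so that $\bar x_1/\bar x_2=\kappa^b$, where $b=|r-2|/2>0$.

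Let $\ell=\log\kappa$, and choose a level with $x_j\asymp\bar x_1\ell^{-1/(2m+1)}$. For large $T$ it has

$$n_i\asymp D\,(x_j/\bar x_i)\,\sigma_i^{-2}$$

coefficients with $v_{jk}=\sigma_i$. If $t_j^2\le b\ell$, the risk at zero is at least

$$n_2\sigma_2^2\rho(t_j)\ge cD\kappa^{b}\ell^{-1}\kappa^{-2b/3}\ge cD\ell^\alpha .$$

If $t_j^2>b\ell$, set the $n_1$ coefficients of the first interval equal to $c_0\sigma_1\sqrt\ell$. Since $\bar x_1^{sp}=\sigma_1^{2-p}$ and $(sp+1)/(2m+1)=p/2$, the left side of (8) is of order $c_0^pD$. So (8) holds for small $c_0$. By (3) the risk is at least $\frac12\min(c_0^2,b)\,n_1\sigma_1^2\ell\asymp D\ell^\alpha$. $\square$

**Proof of Theorem 4.2**

Let $n=N_j$ if $p<2$, and $n=2^j$ if $p\ge2$. In both cases $\Delta_j=a_j^2n^{1-2/p}$. Put $\tau=c_0a_jn^{-1/p}$, so that $n\tau^2=c_0^2\Delta_j$. The small constants $c_0$ and $\eta$ are fixed below.

Let $g_k$ be the expectation of $\hat\beta_{jk}^2$ when the estimator is applied to the vector $z$. By homogeneity, $R(\hat\beta,0)\ge T^{-1}\sum_kg_k$. Divide the level into consecutive blocks of length $n$. If every block $S$ has

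$$\sum_{k\in S}g_k>\eta\,n\,\frac{\tau^2}{\tau^2+T^{-1}}, \tag{11}$$

then $R(\hat\beta,0)\ge\frac\eta2\min(2^j/T,\,2^j\tau^2)$. This gives the first alternative in (6).

Otherwise fix a block $S$ for which (11) fails. Let $\bar S$ be the union of $S$ and its neighbouring blocks. Then $|\bar S|\le3n$, and $\bar S$ contains the window of every $k\in S$.

Let $z'$ be an independent copy of $z$, and put $\beta=\tau z'$ on $\bar S$ and $\beta=0$ elsewhere. Then $y_{\bar S}$ has the distribution of $(\tau^2+T^{-1})^{1/2}z_{\bar S}$. By homogeneity,

$$E\|\hat\beta_S\|_2^2=(\tau^2+T^{-1})\sum_{k\in S}g_k\le\eta\,n\tau^2 .$$

Each of the following events has probability at least $5/6$.

(a) $\|\beta_S\|_2^2\ge c_1n\tau^2$, for a suitable $c_1=c_1(C_0)>0$. Indeed, $\|z'_S\|_2^2$ is stochastically larger than $C_0\chi_n^2$.

(b) $\|\beta\|_p\le a_j$, and hence $\beta\in\Theta$. This holds for small $c_0$ by Markov's inequality, since $E\|\beta\|_p^p\le3c_0^pa_j^pC_1^{p/2}E|Z|^p$.

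(c) $\|\hat\beta_S\|_2^2\le c_1n\tau^2/4$. This holds for $\eta=c_1/24$, again by Markov's inequality.

On their intersection, $\beta\in\Theta$ and $\|\hat\beta-\beta\|_2^2\ge c_1n\tau^2/4$. Hence

$$R(\hat\beta,\Theta)\ge E\big[\|\hat\beta-\beta\|_2^2\,I(\beta\in\Theta)\big]\ge c_1c_0^2\Delta_j/8 ,$$

which is the second alternative.

If the coefficients are independent and the estimator is equivariant under separate rescalings of the segments, take $\bar S=S$. The whole data vector then has the distribution of $T^{-1/2}z$ with the segments in $S$ rescaled, and the argument is unchanged. $\square$

**Proof of Corollary 4.3**

(i) Fix $L$, and choose $j$ with $L\le2^jT^{-1/(2m+1)}<2L$. Then $2^j/T\ge LT^{-\alpha}$ and $T^\alpha\Delta_j\to\infty$. As $0\in\Theta$, either alternative in (6) gives $R(\hat\beta,\Theta)\ge cLT^{-\alpha}$ for large $T$. Since $L$ is arbitrary, the claim follows from (4).

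(ii) Choose $j$ with $L\le2^jT^{-1/(2m'+1)}<2L$, where $L$ is so large that $c\,2^j/T>R(\hat\beta,0)$ for large $T$. We have $\Delta_j\ge C^2(2L)^{-2m}T^{-2m/(2m'+1)}$, which is of larger order than $R(\hat\beta,0)$ because $m<m'$. So the first alternative in (6) fails, and the second holds. $\square$

**Proof of Theorem 4.4**

For large $T$ we have $j^*<J$ and $2^{j^*}\ge(C^2T)^{1/(2m+1)}$. The lower bound is (6) at level $j^*-1$.

For the upper bound put $\epsilon=T^{-1/2}$ and $t_j=A\sqrt{j-j^*+1}$. The levels $j<j^*$ contribute at most $C_12^{j^*}/T$. For all real $\theta$ and $x$, and all $\lambda\ge0$,

$$|\delta(\theta+x,\lambda)-\theta|^2\le9\min(\theta^2,\lambda^2)+9x^2I(|x|>\lambda/2). \tag{12}$$

Indeed, the error is always at most $\lambda+|x|$, and it equals $|\theta|$ when $|x|$ and $|\theta|$ are both at most $\lambda/2$. We apply (12) with $\lambda=t_j\hat m_S$, and write $N=N_j$.

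*The second term.* Any $h$ coordinates of $y/\epsilon$ have a joint density bounded by $(2\pi C_0)^{-h/2}$. If $\hat m_S\le c_2\epsilon$, then at least $N/2$ coefficients of $S$ are at most $c_2\epsilon$ in modulus. For small $c_2=c_2(C_0)$ and every $\beta$, a union bound gives

$$P(\hat m_S\le c_2\epsilon)\le2^N\big(2c_2/\sqrt{2\pi C_0}\big)^{N/2}\le16^{-N}.$$

By the Cauchy–Schwarz inequality and $N\ge j$, for $A$ large enough,

$$E\big[z_{jk}^2\,I(\epsilon|z_{jk}|>t_j\hat m_S/2)\big]\le K\big(e^{-c_2^2t_j^2/(16C_1)}+4^{-j}\big)\le K4^{-(j-j^*)}.$$

These terms therefore contribute at most $K2^{j^*}/T$ in total.

*The first term.* At least half of the $|y_{jk}|$ in $S$ are no smaller than their median. Hence $\hat m_S\le KN^{-1/p}(a_j+\epsilon\|z_S\|_p)$. Since $2-p\le p$, Jensen's inequality gives

$$E\,\hat m_S^{2-p}\le K\big(N^{1-2/p}a_j^{2-p}+\epsilon^{2-p}\big).$$

Using $\min(\theta^2,\lambda^2)\le|\theta|^p\lambda^{2-p}$, level $j$ contributes at most

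$$Kt_j^{2-p}\big(\Delta_j+a_j^p\epsilon^{2-p}\big).$$

Both $\Delta_j=a_j^2N_j^{1-2/p}$ and $a_j^p$ decrease at least geometrically in $j$. At $j=j^*$ we have

$$a_j^22^{j(1-2/p)}\le\Delta_j\le2^j\epsilon^2,$$

which also yields $a_j^p\epsilon^{2-p}\le2^j\epsilon^2$. So the sum over $j\ge j^*$ is at most $K2^{j^*}/T$.

If $M_j\asymp2^{dj}$, then $\Delta_j\asymp2^{-2jm_d}$, and so $2^{j^*}\asymp T^{1/(2m_d+1)}$. $\square$

**Proof of Proposition 5.1**

Put $\tau^2=(\kappa-1)/T$. Let $j$ be the largest level with $\tau\le c_0a_j2^{-j/p}$, where $c_0$ is the constant in the proof of Theorem 4.2 for $C_0=C_1=1$. Then $2^j\asymp(C^2T/\kappa)^{1/(2m+1)}$, and $2^j\tau^2\asymp\kappa^\alpha\Psi_T(1)$.

Under white noise, draw the $\beta_{jk}$ on this level independently from $N(0,\tau^2)$, and set all others to zero. The data have the same distribution as for $\beta=0$ with variance $\kappa$ on level $j$ and variance 1 elsewhere. By hypothesis, $E\|\hat\beta\|_2^2=o(2^j\tau^2)$.

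For large $T$, the events (a), (b) and (c) above, with $S$ the whole level, therefore each have probability at least $5/6$. They give $R(\hat\beta,\Theta)\ge c\,2^j\tau^2$. Comparison with (4), for $C_1=1$, completes the proof. $\square$
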